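# Clustering Under Must-Link and ε Constraints: A Short Proof of NP-Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Davidson and Ravi showed that the feasibility problem for clustering under must-link constraints and an ε-constraint is NP-complete, even for points in the plane. Their reduction starts from a planar exact cover problem and routes the edges of a planar graph through a grid. We give a short, direct reduction from Independent Set that needs neither planarity nor an embedding. The points are the integers 1, 2, …, N, the value of ε is 1, and each edge of the graph becomes five consecutive points. The same encoding shows that the problem remains NP-complete when exactly two clusters are required.

**Keywords:** clustering, constraints, feasibility, NP-completeness.

## 1 Introduction and Motivation

Constraints let a user give background knowledge to a clustering algorithm. They also raise the question of whether any acceptable clustering exists. Davidson and Ravi [2] studied this question for several types of constraints and found two sources of intractability. The first is cannot-link constraints, whose hardness they credit to Klein et al. [7]. That problem is graph coloring under another name, with points as nodes, constraints as edges and clusters as colors. The second is their own principal hardness result [2, Theorem 4.2] and the subject of this paper. Must-link constraints and the ε-constraint are each tractable alone, but together they make feasibility NP-complete, even in the plane.

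The proof sketched in [2] relies on two substantial results: the NP-completeness of Planar Exact Cover by 3-Sets [5], and a polynomial time orthogonal grid embedding of planar graphs of degree at most three. The embedded edges are then subdivided into chains of points. These chains turn out to be unnecessary. A must-link constraint can join points at any distance, so no information has to be routed through space.

Our contributions are as follows.

- We prove the theorem by writing down one word, with the five letters $u\,u\,{*}\,v\,v$ for each edge $\{u,v\}$ of an arbitrary graph. The only outside fact used is the NP-completeness of Independent Set. The proof gives hardness already for equally spaced points on a line.

- With the same encoding, we show that hardness persists for integer points on a line and every fixed number $K \ge 2$ of clusters. In the reduction of [2], the number of clusters grows with the input.

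Several ideas come from earlier work. Davidson and Ravi [2] observed that an ε-constraint acts as a disjunction of must-link constraints. Their reduction also uses one distinguished must-linked set that has to absorb other sets, and a lower bound on the number of clusters to limit how many it absorbs. We keep these ideas.

Their journal paper [3] further shows that feasibility is intractable for must-link constraints in conjunctive normal form. As we recall it, that proof reduces from Vertex Cover, with one extra point and one disjunction per edge, so the graph argument in Theorem 3.1 should be credited to them. We were unable to consult the full text of [3], and our comparison of proofs is with [2]. In the normal form problem, the disjunctions can be chosen freely. An ε-constraint instead imposes a disjunction on every point, dictated by the geometry. What we add is Lemma 3.1, which produces the wanted disjunctions on a line and makes all the others hold automatically.

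Section 2 defines the problem and Section 3 proves the theorem. Section 4, which is not needed for that proof, treats a fixed number of clusters. Table 1 collects the results.

## 2 Definitions of Constraints and the Feasibility Problem

Let $S$ be a finite set of points with a symmetric distance function $d$. A *clustering* is a partition of $S$ into nonempty sets, called clusters. We use the following constraints from [2].

**(a) Must-Link Constraints:** Such a constraint names two distinct points and requires them to share a cluster.

**(b) ε-Constraint:** Given $\varepsilon>0$, call two distinct points *ε-neighbors* if their distance is at most ε. Each point must either form a singleton cluster or share its cluster with one of its ε-neighbors.

**(c) δ-Constraint:** Given $\delta>0$, any two points in different clusters must be at distance at least δ.

**Feasibility Under Must-Link and ε Constraints (ML-ε-feasibility)**

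*Instance:* A point set $S$, a collection of must-link constraints, a value $\varepsilon>0$, and integers $1\le K_\ell\le K_u\le |S|$.

*Question:* Is there a clustering that satisfies the must-link constraints and the ε-constraint and has at least $K_\ell$ and at most $K_u$ clusters?

All input numbers are rational. Distances are given by a table or are Euclidean, in which case we compare their squares. A proposed clustering can thus be checked in polynomial time, so the problem is in **NP**, with or without an added δ-constraint.

## 3 Complexity of the Feasibility Problem

### 3.1 Overview

We write a word along the number line and must-link the positions that carry the same letter. When $\varepsilon=1$, the two positions of a doubled letter satisfy each other's ε-constraint. An undoubled letter has to join the letter on its left or the letter on its right. Section 3.2 makes this precise, and Section 3.3 applies it to a graph.

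### 3.2 Encoding Disjunctions on a Line

Let $L$ be a nonempty finite set of letters, and let $T$ be a set of triples $(a,b,c)$ of letters, not necessarily distinct. A partition of $L$ *respects* $T$ if, for every $(a,b,c)\in T$, the middle letter $b$ is in the same part as $a$ or in the same part as $c$.

**Definition 3.1.** Form a word by writing $a\,a$ for each $a\in L$, and then $a\,a\,b\,c\,c$ for each $(a,b,c)\in T$. Its length is $N=2|L|+5|T|$. Let $S=\{1,\dots,N\}$ with $d(i,j)=|i-j|$, and give point $i$ the $i$th letter of the word. Must-link every two points that have the same letter, and set $\varepsilon=1$.

This construction takes polynomial time.

**Lemma 3.1.** *For every $K$, the set $S$ has a clustering with $K$ clusters satisfying these constraints if and only if $L$ has a partition into $K$ parts that respects $T$.*

**Proof:** Every letter occurs in the word. Hence the clusterings that satisfy the must-link constraints correspond exactly to the partitions of $L$, with one cluster for each part. Since every letter occurs at least twice, no such clustering has a singleton cluster. The ε-constraint therefore says that each point $i$ shares a cluster with $i-1$ or $i+1$. This is automatic for the two points of a doubled letter. The only other points are the middles of the blocks $a\,a\,b\,c\,c$. For such a point, the condition says that $b$ shares a part with $a$ or with $c$. ∎

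### 3.3 Feasibility Under Must-Link and ε Constraints

We reduce from the following NP-complete problem [6, Problem GT20].

**Independent Set**

*Instance:* An undirected graph $G(V,E)$ and a positive integer $k\le |V|$.

*Question:* Does $G$ have $k$ pairwise nonadjacent nodes?

**Theorem 3.1.** *The ML-ε-feasibility problem is NP-complete, even when $S=\{1,\dots,N\}$ on the real line, $\varepsilon=1$ and $K_\ell=K_u$.*

**Proof:** Membership in **NP** was noted in Section 2. Given $G$ and $k$, let $L=V\cup\{*\}$, where $*$ is a new letter, and let $T$ contain one triple $(u,*,v)$ for each edge $\{u,v\}$. Apply Definition 3.1 and set $K_\ell=K_u=k+1$. By Lemma 3.1, this instance is feasible if and only if $L$ has a partition into $k+1$ parts in which the part containing $*$ contains an endpoint of every edge.

Given an independent set of size $k$, make each of its nodes a part by itself, and put all the remaining letters with $*$. Every edge has an endpoint outside the independent set, so this partition is as required.

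Conversely, given such a partition, choose one node from each of the $k$ parts that do not contain $*$. Every edge has an endpoint in the part containing $*$, so no edge joins two chosen nodes. ∎

Figure 1 shows an example.

```
point     1  2  3  4  5  6  7  8    9 10 11 12 13   14 15 16 17 18
letter    *  *  p  p  q  q  r  r    p  p  *  q  q    q  q  *  r  r
cluster   A  A  B  B  A  A  C  C    B  B  A  A  A    A  A  A  C  C
```

*Figure 1: The instance for the path p–q–r with k = 2, and the clustering given by the independent set {p, r}.*

Placing point $i$ at $(i,0)$ gives Theorem 4.2 of [2], including its restriction to the plane. The consequence drawn there for three constraint types also follows. Distinct integers are at distance at least 1, so adding the δ-constraint with $\delta=1$ changes nothing. Thus feasibility under must-link, δ and ε constraints together is NP-complete, again on a line.

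## 4 Feasibility With a Fixed Number of Clusters

### 4.1 Two or More Clusters

A different choice of triples gives hardness for two clusters. We use the following NP-complete problem [8], [6, Problem LO3].

**Not-All-Equal 3SAT**

*Instance:* A nonempty set of Boolean variables and a collection of clauses, each with three literals.

*Question:* Is there a truth assignment under which every clause has both a true literal and a false literal?

With two parts, respecting $T$ amounts to finding a nonconstant solution of a Boolean constraint system. Creignou and Hébrard [1] classified the complexity of such problems in general. The case needed here has a short direct proof.

**Theorem 4.1.** *For every fixed $K\ge2$, the ML-ε-feasibility problem with $K_\ell=K_u=K$ is NP-complete, even for integer points on a line and $\varepsilon=1$.*

**Proof:** First let $K=2$. Let $L$ consist of all variables and their negations, and write $\bar a$ for the complement of a literal $a$. Let $T$ contain

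1. the triple $(x,y,\bar x)$ for every variable $x$ and every literal $y$, and
2. the triple $(b,\bar a,c)$ for every clause $(a,b,c)$.

By Lemma 3.1, it suffices to show that a not-all-equal assignment exists if and only if some partition of $L$ into two parts respects $T$.

The triples of the first kind say that, for every variable $x$, each part contains $x$ or $\bar x$. For a partition into two parts, this means that the parts are the true literals and the false literals of a truth assignment. Under that assignment, the triple $(b,\bar a,c)$ says that $a$ differs in value from $b$ or from $c$. This is exactly the condition that $a$, $b$ and $c$ are not all equal.

For $K>2$, add the $K-2$ points $N+2,N+4,\dots,N+2(K-2)$, with no new must-link constraints. These points have no ε-neighbors, so each must be a singleton cluster. Exactly two clusters remain for the original points. ∎

### 4.2 No Lower Bound on the Number of Clusters

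The value 2 in Theorem 4.1 cannot be lowered unless **P** = **NP**. The following observation is the argument of [2, Section 3.5] with one extra check, and we claim no novelty for it. Davidson and Ravi also study feasibility in the hierarchical setting, where the number of clusters is not prescribed [4].

**Theorem 4.2.** *When $K_\ell=1$, the ML-ε-feasibility problem can be solved in polynomial time.*

**Proof:** Let $Z$ be the set of points with no ε-neighbor. Each must be a singleton cluster, so the instance is infeasible if a point of $Z$ appears in a must-link constraint. Otherwise, take these singletons together with the cluster $S-Z$, if it is nonempty. The must-link constraints hold. Each point of $S-Z$ has an ε-neighbor, which lies in $S-Z$ by symmetry, so the ε-constraint holds. No clustering satisfying the constraints has fewer clusters, so it remains only to compare the number of clusters with $K_u$. ∎

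| Constraints | Number of clusters | Points | Complexity |
|---|---|---|---|
| Must-link and ε | Given in the input | Plane | NP-complete [2] |
| Must-link and ε, with or without δ | Given in the input | $\{1,\dots,N\}$ | NP-complete (Section 3.3) |
| Must-link and ε | Any fixed $K\ge2$ | Integers on a line | NP-complete (Theorem 4.1) |
| Must-link and ε | Upper bound only | Any symmetric distance | P (Theorem 4.2) |

*Table 1: Complexity of feasibility under must-link and ε constraints.*

## 5 Conclusion

The hardness of combining must-link and ε constraints does not depend on planar geometry. Five consecutive points on a line express a choice between two must-link constraints, and one such choice per edge expresses Independent Set. The same five-point pattern gives hardness with only two clusters.
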